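# SCORE for iterative hard thresholding near the identity: a log log P barrier to consistent risk estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein COnsistent Risk Estimator (SCORE) of Deledalle, Peyré and Fadili overcomes the discontinuity of hard thresholding in Gaussian denoising. We ask how far it extends to inverse problems solved by iterative hard thresholding, with a fixed threshold, unit step and zero initialization. Consider $P\times P$ operators with $\|\Phi^*\Phi-\mathrm{Id}\|\le1/3$ and signals with polylogarithmic entries. We prove that smoothing estimates the degrees of freedom and the risk to within $o(P)$ during the first $(1-\varepsilon)\log_3\log P$ iterations. We then construct operators arbitrarily close to the identity for which no estimator does so at any iteration beyond $(1+\varepsilon)\log_2\log P$. In the worst case, consistency therefore lasts for a number of iterations of order $\log\log P$.

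## I. Introduction

Let $Y=\Phi x_0+W$, where $\Phi\in\mathbb R^{P\times P}$ and $\sigma>0$ are known and $W\sim\mathcal N(0,\sigma^2\mathrm{Id}_P)$. Hard thresholding $\mathrm{HT}(\cdot,\lambda)$ sets to zero the entries of modulus less than $\lambda$. Iterative Hard Thresholding (IHT) [4] starts from $x^{(0)}=0$ and computes

$$u^{(t)}=x^{(t-1)}+\Phi^*(Y-\Phi x^{(t-1)}),\qquad x^{(t)}=\mathrm{HT}(u^{(t)},\lambda).\tag{1}$$

The Degrees Of Freedom (DOF) [2] and the risk of the $T$-th iterate are

$$\mathrm{df}_T(x_0)=\sigma^{-2}\,\mathbb E\langle W,\Phi x^{(T)}\rangle,\qquad \mathcal R_T(x_0)=\mathbb E\|x^{(T)}-x_0\|^2 .$$

As in [1], an estimator of either quantity is called *consistent* if its error is $o(P)$.

When $\Phi=\mathrm{Id}$, every iterate equals $\mathrm{HT}(Y,\lambda)$. This map is discontinuous, so Stein's lemma [3] is unavailable. Deledalle, Peyré and Fadili [1] obtained consistent estimators by smoothing the jumps, and proposed extending the method to other discontinuous estimators and to inverse problems.

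Stein-type risk estimates are well developed for iterations with Lipschitz updates, such as soft thresholding [5], [6]. The results of [7] also assume Lipschitz updates, together with a Gaussian random design. For discontinuous estimators, [8] and [9] express the DOF through a boundary term that depends on the unknown mean, and [10] estimates the risk without bias at an inflated noise level. To our knowledge, neither consistency nor its impossibility has been established for (1) with a fixed operator close to the identity.

We prove both, on either side of order $\log\log P$ iterations. The counterexample uses a known effect: a layer of threshold units can turn a fraction $p$ of disagreements into a fraction of order $\sqrt p$. For deep sign networks with Gaussian weights, see [11], and see [12] for the depth $\log\log P$. Sensitivity of the iterates does not by itself change their risk. We realize the effect with one symmetric matrix close to the identity and convert it into a permanent change of the risk.

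## II. SCORE for IHT and its limit

Let $\mathcal G_h$ be the Gaussian kernel of bandwidth $h=6\sigma P^{-1/3}$, the value used in the experiments of [1]. Viewing $x^{(T)}$ as a function of the observation $y$, define

$$\widehat{\mathrm{df}}_T(y)=\operatorname{div}\big(\Phi\,\mathcal G_h\star x^{(T)}\big)(y),$$

$$\mathrm{SCORE}_T(y)=\|x^{(T)}(y)-\Phi^{-1}y\|^2-\sigma^2\operatorname{tr}(\Phi^*\Phi)^{-1}+2\sigma^2\operatorname{div}\big((\Phi^*)^{-1}\mathcal G_h\star x^{(T)}\big)(y).$$

Here the whole iterate is smoothed, as in the perturbation estimators of [13], [14], and inserted into the generalized SURE of [15]. What is new is the guarantee, which needs no randomness or incoherence of $\Phi$. The proofs are in Section IV.

**Theorem 1.** *Fix $\lambda,\sigma>0$ and $\varepsilon\in(0,1)$. For all large $P$, every $\Phi$ with $\|\Phi^*\Phi-\mathrm{Id}\|\le1/3$, every $x_0$ and every $1\le T\le(1-\varepsilon)\log_3\log P$,*

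$$\mathbb E\big|\widehat{\mathrm{df}}_T(Y)-\mathrm{df}_T(x_0)\big|\le P\,e^{-(\log P)^{\varepsilon/2}},$$

$$\mathbb E\big|\mathrm{SCORE}_T(Y)-\mathcal R_T(x_0)\big|\le\big(\sigma^2P+\sigma\sqrt P\,\|x_0\|\big)\,e^{-(\log P)^{\varepsilon/2}}.$$

**Theorem 2.** *Fix $\lambda,\sigma,\delta>0$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $P$, there exist a symmetric positive definite $\Phi$ and signals $x_0,x_0'$ with*

$$\|\Phi^*\Phi-\mathrm{Id}\|\le\delta,\qquad \|x_0-x_0'\|\le C,\qquad \|x_0\|_\infty,\|x_0'\|_\infty\le(\log P)^C,$$

*for which the following holds. For every $T\ge(1+\varepsilon)\log_2\log P$, both risks are at most $CP$, and*

$$\mathrm{df}_T(x_0)-\mathrm{df}_T(x_0')\ge cP,\qquad \mathcal R_T(x_0)-\mathcal R_T(x_0')\ge cP .$$

The same operator and signals serve for all these $T$. The signals satisfy the condition $\|x_0\|_4=o(P^{1/2})$ of [1].

**Corollary 1.** *Fix $\lambda,\sigma>0$, $\delta\in(0,1/3]$, $\varepsilon\in(0,1)$, and a sufficiently large constant $b$. Let $\Theta_T$ be either $\mathrm{df}_T$ or $\mathcal R_T$, and put*

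$$\mathcal E_P(T)=\sup_{\|\Phi^*\Phi-\mathrm{Id}\|\le\delta}\ \inf_{\widehat\Theta}\ \sup_{\|x_0\|_\infty\le(\log P)^b}\ \frac1P\,\mathbb E\big|\widehat\Theta(Y)-\Theta_T(x_0)\big| ,$$

*where the infimum is over all estimators, possibly randomized. If $1\le T_P\le(1-\varepsilon)\log_3\log P$, then $\mathcal E_P(T_P)\to0$. If $T_P\ge(1+\varepsilon)\log_2\log P$, then $\liminf\mathcal E_P(T_P)>0$.*

## III. Discussion and conclusions

The obstruction is due to the discontinuity. Replace HT by soft thresholding in (1), with $\|\Phi^*\Phi-\mathrm{Id}\|\le1/3$. Every iterate is then 2-Lipschitz, and its divergence estimates the DOF with error $O(\sqrt P)$ uniformly in $T$, by the inequalities of [16]. For hard thresholding, Corollary 1 rules out every bandwidth and every resampling scheme.

The operator in Theorem 2 is specially designed and has norm slightly above one. We make no claim of failure for typical operators, or under the extra constraint $\|\Phi\|\le1$. The order of the barrier is determined, but its constant is not: the two bounds differ by a factor $\log_23$.

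## IV. Proof

By rescaling, take $\sigma=1$. Put

$$A=\mathrm{Id}-\Phi^*\Phi,\qquad \xi=\Phi^{-1}W,\qquad z=x_0+\xi .$$

Let $r(a)=a\,\mathbf 1\{|a|<\lambda\}$, applied entrywise, and $r^{(t)}=r(u^{(t)})$. Induction in (1) gives

$$u^{(t)}=(\mathrm{Id}-A^t)z-\sum_{s<t}A^{t-s}r^{(s)},\qquad x^{(t)}=u^{(t)}-r^{(t)}.\tag{2}$$

From now on, $c,C>0$ depend only on $\lambda$, and $P$ is large. Other symbols are local to each subsection.

### A. Proof of Theorem 1

The first step is to show that the iterates cannot accumulate near the threshold. Set

$$p_t(\eta)=\frac1P\sum_j\mathbb P\big(\big||u^{(t)}_j|-\lambda\big|\le\eta\big).$$

**Lemma 1.** *Suppose $\|A\|\le1/3$. For every $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, such that $p_t(\eta)\le\eta^{1-\gamma}$ whenever $\log(1/\eta)\ge C_\gamma t^2$.*

*Proof.* Let $D_t$ be the diagonal 0–1 mask of the entries kept at step $t$. Then $u^{(t)}=M_tY$, where $M_1=\Phi^*$ and $M_{t+1}=\Phi^*+AD_tM_t$. Whatever the masks, $M_t=(\mathrm{Id}+N_t)\Phi^*$ with $\|N_t\|\le1/2$. The singular values of $M_t$ therefore lie in $[0.4,2]$.

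Fix an integer $n\ge4$ and $0<\eta\le e^{-n}$, and put $\tau=e^n\eta/(12n)\in[\eta,1]$. Write $W=W_0+\tau G$, with $W_0,G$ independent and Gaussian, and $G$ standard. Then $u^{(t)}=\bar u+\tau g$, where $g=M_tG$ and $\bar u$ is determined by $W_0$ and $D=(D_s)_{s<t}$. With $\operatorname{Ent}$ denoting Shannon entropy, define

$$H_t=\frac1P\operatorname{Ent}(D\mid W_0),\qquad b_t=\frac1P\sum_j\mathbb P(|g_j|>4n).$$

We use two elementary facts. The first is a Donsker–Varadhan bound, used as in [17].

(i) If $\log\mathbb Ee^{F(w_0,d,G)}\le\kappa(w_0,d)$ for all fixed $(w_0,d)$, then
$$\mathbb EF(W_0,D,G)\le PH_t+\mathbb E\kappa(W_0,D).$$
Indeed, if $\pi$ is the conditional mass function of $D$ given $W_0$, then $\mathbb E[\pi(D)e^{F-\kappa}]\le1$, and Jensen's inequality applies.

(ii) Suppose that, among $m$ events, any $k$ occur together with probability at most $q^k$. Then the number $N$ that occur satisfies $\log\mathbb Ee^{\theta N}\le(e^\theta-1)qm$ for $\theta\ge0$. This follows by expanding the product.

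For fixed masks, $k$ given entries of $g$ all exceed $4n$ in modulus with probability at most $(2e^{-2n^2})^k$. To see this, fix their signs and bound their signed sum. Facts (i) and (ii), with $\theta=n^2$, give

$$n^2b_t\le H_t+2e^{-n^2}.\tag{3}$$

Next let $J=\{j:||\bar u_j|-\lambda|\le8n\tau\}$. For fixed masks and $W_0$, any $k$ entries of $u^{(t)}$ have joint density at most $\tau^{-k}$. Apply (i) and (ii), with $\theta=1$ and $q=4\eta/\tau$, to the entries in $J$ that fall within $\eta$ of $\pm\lambda$. If $|g_j|\le4n$, then being within $\eta$ of $\pm\lambda$ implies $j\in J$, and $j\in J$ implies being within $e^n\eta$ of $\pm\lambda$. Hence

$$p_t(\eta)\le b_t+H_t+7(\eta/\tau)\big(p_t(e^n\eta)+b_t\big).\tag{4}$$

Finally, predict $D_t$ by thresholding $\bar u$. The average probability of error is at most $p_t(e^n\eta)+b_t$. The binary entropy of $q$ is at most $n^2q+e^{-n^2}$. Subadditivity of entropy and (3) therefore give

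$$H_{t+1}\le2H_t+n^2p_t(e^n\eta)+3e^{-n^2},\qquad H_1=0 .$$

Combining this with (3) and (4),

$$p_t(\eta)\le84ne^{-n}p_t(e^n\eta)+n^2\sum_{s<t}2^{t-s}p_s(e^n\eta)+3\cdot2^te^{-n^2}.$$

Thus $f_{t,k}=e^{nk}p_t(e^{-nk})$ satisfies $f_{t,0}\le1$ and, for $1\le k\le n$,

$$f_{t,k}\le84nf_{t,k-1}+n^2e^n\sum_{s<t}2^{t-s}f_{s,k-1}+3\cdot2^t .$$

Induction on $k$ yields $f_{t,k}\le(4n^2e^n)^t(86n)^k$. Given $\eta$ as in the statement, take $k=n=\lfloor\sqrt{\log(1/\eta)}\rfloor$. Then $p_t(\eta)\le\eta\exp(O(n(t+\log n)))$, which proves the lemma. ∎

For a function $F$ of the observation, put

$$\operatorname{osc}F=\sup\{\|F(y')-F(Y)\|:\|y'-Y\|\le2h\sqrt P\}.$$

The functions below are semi-algebraic, so these suprema are measurable.

**Lemma 2.** *Under the assumptions of Theorem 1, there is $d\in[P^{-1/9},e^{-(\log P)^{3\varepsilon/4}}]$ such that $\mathbb E(\operatorname{osc}r^{(t)})^2\le d^2P$ for all $t\le T$.*

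*Proof.* Choose $\gamma>0$ with $\log_3(1-2\gamma)\ge-\varepsilon/5$. Put $\beta=(1-2\gamma)/3$ and $d_t=h^{\beta^t}$. Then $d=d_T$ lies in the stated range, and $\log(1/d)\gg T^2$.

We prove $\mathbb E(\operatorname{osc}r^{(t)})^2\le d_t^2P$ by induction. By (2) and the induction hypothesis, $\Delta=\operatorname{osc}u^{(t)}$ satisfies $\mathbb E\Delta^2\le Cd_{t-1}^2P$. An entry can cross the threshold only if it starts within $\eta$ of it or moves by more than $\eta$. So

$$\mathbb E(\operatorname{osc}r^{(t)})^2\le\mathbb E\Delta^2+\lambda^2\big(Pp_t(\eta)+\eta^{-2}\mathbb E\Delta^2\big).$$

Take $\eta=d_{t-1}^{2/3}$. By Lemma 1, the right side is at most $Cd_{t-1}^{2(1-\gamma)/3}P\le d_t^2P$. ∎

We can now prove the theorem. By (2), $x^{(T)}=(\mathrm{Id}-A^T)z-f(Y)$, where $f=\sum_{s\le T}A^{T-s}r^{(s)}$ satisfies

$$\|f\|\le C\sqrt P,\qquad \mathbb E(\operatorname{osc}f)^2\le Cd^2P .$$

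By Gaussian concentration [18], $Y$ lies within $2h\sqrt P$ of any given set of probability at least $1/2$, except with probability $e^{-2h^2P}$. Apply this to the sets where a real function $F$ is at least, and at most, its median. We obtain

$$\mathbb E|F-\mathbb EF|\le2\,\mathbb E\operatorname{osc}F+Ce^{-h^2P}(\mathbb EF^2)^{1/2}.\tag{5}$$

Let $B$ be $\Phi$ or $(\Phi^*)^{-1}$, and $f_h=\mathcal G_h\star f$. The second order Stein formula [16, Theorem 2.1] implies

$$\mathbb E(\langle W,F\rangle-\operatorname{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_{\mathrm{Frob}}^2$$

for Lipschitz $F:\mathbb R^P\to\mathbb R^P$. Bessel's inequality gives $\|\nabla f_h\|_{\mathrm{Frob}}\le C\sqrt P/h$. Hence

$$\mathbb E|\operatorname{div}(Bf_h)-\langle W,Bf_h\rangle|\le C\sqrt P/h\le CdP .$$

A standard Gaussian vector has norm at most $2\sqrt P$ except with probability $e^{-cP}$. Therefore $\|f_h-f\|\le\operatorname{osc}f+Ce^{-cP}\sqrt P$, and $\mathbb E|\langle W,B(f_h-f)\rangle|\le CdP$. Applying (5) to $\langle W,Bf\rangle$ as well, we conclude that

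$$\mathbb E\big|\operatorname{div}(Bf_h)(Y)-\mathbb E\langle W,Bf(Y)\rangle\big|\le CdP.\tag{6}$$

Smoothing leaves the linear part of $x^{(T)}$ unchanged, so (6) with $B=\Phi$ proves the DOF bound. For the risk, use

$$\mathcal R_T=\mathbb E\|x^{(T)}-z\|^2-\operatorname{tr}(\Phi^*\Phi)^{-1}+2\,\mathbb E\langle W,(\Phi^*)^{-1}x^{(T)}\rangle .$$

The last term is handled by (6). For the first, apply (5) to $\|A^Tz+f\|^2-\|A^Tx_0\|^2$, whose expected oscillation is at most $Cd(P+\sqrt P\|x_0\|)$. ∎

### B. Proof of Theorem 2

The operator consists of layers $0,\dots,L$, each exposed to the threshold at two consecutive times. Layer 0 is a trigger, exposed only the first time. The two passes see almost the same noise, so they nearly agree if the trigger is silent. Otherwise their disagreement is amplified from layer to layer. A final set of coordinates, the latches, records it permanently.

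We fix constants $\rho,S,K,\mu$ in this order, before letting $P\to\infty$. All $o(1)$ terms are uniform in $T$.

#### 1) Scales

Take $\rho=\min(\delta/2,1/8,2^{-6/\varepsilon})$, $S\ge8\log(2/\rho)$ and $\mu\le\rho/4$. Set

$$n=\Big\lceil\frac\varepsilon3\log_2\log P\Big\rceil,\quad L=\Big\lfloor\log_2\frac{\log P}S\Big\rfloor,\quad t_\ell=n+\ell,\quad T_0=2n+L+1 .$$

Then $\rho^n\le(\log P)^{-2}$ and $T_0\le(1+\varepsilon)\log_2\log P$. The layer sizes are

$$m_0=1,\qquad m_1=\lfloor\sqrt P\rfloor,\qquad m_\ell=2^\ell\lfloor2^{-L}P/20\rfloor\quad(2\le\ell\le L).$$

For $\ell\ge1$, the couplings are

$$\delta_\ell=\rho P^{-2^{-\ell}\gamma_\ell},\qquad \gamma_\ell=\tfrac4n\big(1+\tfrac2n\big)^{\ell-1}.$$

The intended fraction of disagreements $\varphi_\ell$ and the relative tolerance $\theta_\ell$ are

$$\varphi_0=1,\qquad \varphi_\ell=\delta_\ell\sqrt{\varphi_{\ell-1}m_{\ell-1}/m_\ell},\qquad \theta_\ell=P^{-2^{-\ell}/4}.$$

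Since $2^{-L}\log P\in[S,2S)$, we have $\theta_L\le e^{-S/4}$ and $\sum_{\ell\le L}\theta_\ell\le2e^{-S/4}$.

**Lemma 3.** *For $1\le\ell\le L$,*

$$\max(\delta_\ell^n,\delta_{\ell+1}^n,P^{-1/2})\le\theta_\ell\varphi_\ell,\qquad m_\ell\varphi_\ell\ge P^{1/5}.$$

*Moreover, $\varphi_L\ge\varphi_*:=\exp(-4Se^{6/\varepsilon})$.*

*Proof.* Write $\varphi_\ell=P^{-2^{-\ell}\alpha_\ell}$. Then

$$\alpha_\ell\log P=\sum_{k=1}^\ell2^k\Big(\log\frac1{\delta_k}+\frac12\log\frac{m_k}{m_{k-1}}\Big).$$

The size ratios for $k=1,2$ contribute $2\log m_2-\log m_1\le\frac32\log P$, and all later ratios equal 2. Summing the $\gamma_k$ gives

$$\alpha_\ell\le2(1+2/n)^\ell-\tfrac12+2^{\ell-L-2},$$

and for $\ell=1$ this bound can be lowered by 1.

It follows that $\alpha_\ell+\frac14\le n\gamma_{\ell+1}/2$, which gives $\delta_\ell^n\le\delta_{\ell+1}^n\le\theta_\ell\varphi_\ell$. Also $\alpha_\ell\le2e^{6/\varepsilon}$ for all $\ell$, which gives the bound on $\varphi_L$.

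Furthermore, $\alpha_1\le\frac12+o(1)$, and $\alpha_\ell\le\frac32+o(1)$ for each fixed $\ell$. Together with the uniform bound, this gives $\alpha_\ell+\frac14\le2^{\ell-1}$ for all $\ell$, that is, $P^{-1/2}\le\theta_\ell\varphi_\ell$. Finally, $m_1\varphi_1\ge P^{1/4-o(1)}$, and $m_\ell\varphi_\ell\ge P^{1/2-o(1)}$ for $\ell\ge2$. ∎

#### 2) The operator and the signals

Fix an orthogonal $4\times4$ matrix with no vanishing entry or $2\times2$ minor. Almost every orthogonal matrix will do. Call its columns $\mathsf i,\mathsf o,\mathsf c,\mathsf f$ (input, output, clock, free). The vector $\mathsf d=\mathsf c_1\mathsf f-\mathsf f_1\mathsf c$ has first entry zero and all other entries nonzero.

Layer $\ell$ consists of $m_\ell$ *cells* of four coordinates each. We write $\mathsf i_{\ell,j}$ and so on for the copies of these vectors on cell $j$. There are also $m_L$ *latch* coordinates, with unit vectors $e_j$.

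The remaining coordinates, at least $P/2$ of them, form the *reservoir*. In it, choose unit vectors $\mathbf h_\ell,\mathbf k_\ell$ for $0\le\ell\le L$, with disjoint supports, zero sums, and entries of modulus at most $C\sqrt{L/P}$. Put

$$\mathbf g_\ell=P^{-1/2}\sum_j\mathsf c_{\ell,j}+\sqrt{1-m_\ell/P}\;\mathbf h_\ell .$$

Kashin's theorem [19] gives an absolute $c_{\mathrm K}>0$ with the following property. Whenever $m'\ge2m$, there is a linear isometry $U:\mathbb R^m\to\mathbb R^{m'}$ such that $\|Ux\|_1\ge c_{\mathrm K}\sqrt{m'}\|x\|$ for all $x$. Let $U_\ell:\mathbb R^{m_{\ell-1}}\to\mathbb R^{m_\ell}$ be such a map.

Let $A$ be the sum of the following blocks:

- the amplifiers $\delta_\ell\sum_{j,k}(U_\ell)_{jk}(\mathsf i_{\ell,j}\mathsf o_{\ell-1,k}^*+\mathsf o_{\ell-1,k}\mathsf i_{\ell,j}^*)$, for $1\le\ell\le L$;
- the clocks $\rho(\mathbf g_\ell\mathbf k_\ell^*+\mathbf k_\ell\mathbf g_\ell^*)$, for $0\le\ell\le L$;
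- the latch blocks $\mu(e_j\mathsf o_{L,j}^*+\mathsf o_{L,j}e_j^*)+\rho e_je_j^*$, for $1\le j\le m_L$.

These act on mutually orthogonal subspaces, so $\|A\|\le2\rho\le\min(\delta,1/4)$. Set $\Phi=(\mathrm{Id}-A)^{1/2}$.

Put $B=2\log P/|\mathsf c_1|$ and $M=B^2\rho^{-T_0}$. The signal $x_0$ vanishes on the latches and equals $M\mathsf d+B\mathsf c$ on every cell. On the reservoir it is the constant $BM$ plus a combination of the $\mathbf h_\ell,\mathbf k_\ell$. This combination is chosen so that, for $t^*\in\{t_\ell,t_\ell+1\}$,

$$\langle x_0,\mathbf g_\ell\rangle=B\sqrt P\rho^{-t^*}\ \text{ if $t^*$ is even},\qquad \langle x_0,\mathbf k_\ell\rangle=B\sqrt P\rho^{-t^*}\ \text{ if $t^*$ is odd}.$$

There is one exception: for $\ell=0$, the inner product attached to $t^*=t_0+1$ is set to zero. The combination has entries of modulus at most $CM\sqrt L=o(BM)$.

Finally, let $x_0'=x_0+K\mathsf f_{0,1}$. Both signals have polylogarithmic entries. Both are orthogonal to the amplifier and latch subspaces.

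On each cell of layer $\ell$,

$$(\mathrm{Id}-A^t)x_0=M\mathsf d+B(1-\rho^{t-t^*})\,\mathsf c,$$

where $t^*\in\{t_\ell,t_\ell+1\}$ has the parity of $t$. In the exceptional case, the coefficient of $\mathsf c$ is $B$.

Call the coordinates of layer $\ell$ *scheduled* at times $t_\ell$ and $t_\ell+1$. For either signal $x$, we have:

(a) The entries of $(\mathrm{Id}-A^t)x$ have modulus at least $\frac34\log P$ at all unscheduled non-latch coordinates, and on layer 0 at time $t_0+1$.

(b) For $T\ge T_0$, $\|A^Tx\|\le CB\rho^n\sqrt P=o(\sqrt P)$.

#### 3) Reduction to two passes

Put $w=\Phi W$ and

$$\zeta_{\ell,j}=\langle\xi,\mathsf f_{\ell,j}\rangle,\qquad v_j=\langle w,\mathsf o_{L,j}\rangle .$$

Let $\nu_{\ell,j},\tilde\nu_{\ell,j}\in\mathbb R^4$ be the restrictions of $(\mathrm{Id}-A^t)\xi$ to cell $(\ell,j)$ at $t=t_\ell$ and $t=t_\ell+1$, with the $\mathsf f$-component removed. When $\ell=L$, remove the $\mathsf o$-component too.

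The covariance of $\xi$ is $(\mathrm{Id}-A)^{-1}$, and $A\mathsf f_{\ell,j}=0$. By the block structure, the $\zeta_{\ell,j}$ and $v_j$ are independent standard normals, independent of all the $\nu$ and $\tilde\nu$.

For $1\le\ell\le L$, the $\mathsf i$-, $\mathsf o$- and $\mathsf c$-components of $\nu_{\ell,j}-\tilde\nu_{\ell,j}$ have standard deviations at most $C\delta_\ell^n$, $C\delta_{\ell+1}^n$ and $CP^{-1/2}$. Lemma 3 gives

$$\mathbb E\|\nu_\ell-\tilde\nu_\ell\|\le C\sqrt{m_\ell}\,\theta_\ell\varphi_\ell.\tag{7}$$

Define $\psi(\zeta,a)=\langle\mathsf o,r(M\mathsf d+\zeta\mathsf f+a)\rangle$, so that $|\psi|\le2\lambda$. The trigger output is $R_0=\psi(\zeta_{0,1},\nu_{0,1})$, with $\zeta_{0,1}$ replaced by $\zeta_{0,1}+K$ under $x_0'$. Set $\tilde R_0=0$. For $\ell\ge1$, define

$$a_{\ell,j}=\nu_{\ell,j}-\delta_\ell(U_\ell R_{\ell-1})_j\,\mathsf i,\qquad R_{\ell,j}=\psi\big(\zeta_{\ell,j},\,a_{\ell,j}+\mathbf 1\{\ell=L\}v_j\mathsf o\big).$$

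Define $\tilde a_{\ell,j},\tilde R_{\ell,j}$ in the same way from $\tilde\nu_\ell,\tilde R_{\ell-1}$. The second pass $\tilde R$ is the same for both signals.

Let $\Omega$ be the event that $\|(\mathrm{Id}-A^t)\xi\|_\infty\le\frac14\log P$ for all $t\ge1$. The Gaussian tail bounds for $A^t\xi$ are summable over $t$, so $\mathbb P(\Omega)\to1$.

A coordinate is *killed* at time $t$ if its entry in $u^{(t)}$ has modulus less than $\lambda$. Let $N_t$ count the unscheduled non-latch coordinates killed at time $t$.

**Lemma 4.** *On $\Omega$, we have $\sum_t\sqrt{N_t}\le C\sqrt P/\log P$, and*

$$\langle\mathsf o_{\ell,j},r^{(t_\ell)}\rangle=R_{\ell,j},\qquad \langle\mathsf o_{\ell,j},r^{(t_\ell+1)}\rangle=\tilde R_{\ell,j}.$$

*For $\ell=L$, each identity is asserted when latch $j$ is zero in the preceding iterate.*

*Proof.* Each latch block is supported on five coordinates. Killed latches therefore contribute at most $C$ to any entry of the sum in (2), and only on the latches and on layer $L$.

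Let group $\ell$ consist of layer $\ell$ and the supports of $\mathbf h_\ell,\mathbf k_\ell$. Apart from the latches, powers of $A$ link group $\ell$ only to groups $\ell-1,\ell,\ell+1$. By (a), (2) and induction on time, no coordinate of group $\ell$ is killed before $t_\ell$.

At time $t_\ell$, the only other nonlinear input to group $\ell$ comes through amplifier $\ell$, and equals $-\delta_\ell(U_\ell R_{\ell-1})_j\mathsf i$ on cell $j$. In particular, the reservoir part of the group is not killed at that time.

The matrix $A$ has no entries within a layer, and $A^2$ has none between different layers. The input at time $t_\ell+1$ is therefore $-\delta_\ell(U_\ell\tilde R_{\ell-1})_j\mathsf i$. Layer 0 receives no such input, and by (a) it is not killed at time $t_0+1$.

For the last layer, (1) gives $\langle\mathsf o_{L,j},u^{(t)}\rangle=v_j+\mu\langle e_j,x^{(t-1)}\rangle$. This proves the identities.

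Let $\bar N_s$ be the number of coordinates scheduled at time $s$, so that $\sum_s\sqrt{\bar N_s}\le C\sqrt P$. An unscheduled kill requires the non-latch terms of the sum in (2) to contribute at least $\frac13\log P$ in modulus. Thus

$$\tfrac13\log P\,\sqrt{N_t}\le\lambda\sum_{s<t}4^{s-t}\Big(\sqrt{N_s}+\sqrt{\bar N_s}\Big).$$

Sum over any finite range $1\le t\le T$ and absorb the $N_s$ terms into the left side. ∎

#### 4) Amplification

Put $\lambda_0=|\mathsf o_1|\lambda/2$. Let $F_\ell$ count the cells with $\tilde R_{\ell,j}=0$ and $|R_{\ell,j}|\ge\lambda_0$. For $\ell=L$, also require $|v_j|\le\lambda_0/2$.

**Lemma 5.** *If $S,K\ge C$, then*

$$\mathbb E_{x_0}F_L\ge c\,m_L\varphi_L,\qquad \mathbb E_{x_0'}\|R_L-\tilde R_L\|_1\le Cm_L\big(\varphi_Le^{-S/4}+1/K\big).$$

*Proof.* We use the identity

$$\delta_\ell\sqrt{m_\ell}\,\sqrt{m_{\ell-1}\varphi_{\ell-1}}=m_\ell\varphi_\ell.\tag{8}$$

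*Upper bound.* The function $r$ has bounded variation and no entry of $\mathsf f$ vanishes. For standard normal $\zeta$, it follows that

$$\mathbb E|\psi(\zeta,a)-\psi(\zeta,\tilde a)|\le C\|a-\tilde a\|.$$

Let $q_\ell=\mathbb E[\|R_\ell-\tilde R_\ell\|_1\mathbf 1\{R_0=0\}]/(m_\ell\varphi_\ell)$. Integrate first over $\zeta_\ell$. Then use Cauchy–Schwarz, (7), (8) and $\|R-\tilde R\|^2\le4\lambda\|R-\tilde R\|_1$. This gives

$$q_\ell\le C(\sqrt{q_{\ell-1}}+\theta_\ell),\qquad q_0=0 .$$

Since $\sqrt{\theta_{\ell-1}}=\theta_\ell$, induction gives $q_\ell\le C\theta_\ell$ with a constant independent of $\ell$. Under $x_0'$, the event $R_0\ne0$ requires the noise on the trigger cell to have norm at least $cK$. It has probability at most $C/K$, which completes the upper bound.

*Lower bound.* If $\|a\|,\|\tilde a\|\le C$, then

$$\mathbb P\big(\psi(\zeta,\tilde a)=0,\ |\psi(\zeta,a)|\ge\lambda_0\big)\ge c\,|a_1-\tilde a_1|,\tag{9}$$

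where the subscript denotes the first entry. Indeed, the condition $\lambda/2\le|s+a_1|<\lambda\le|s+\tilde a_1|$ holds on a bounded interval of values $s=\zeta\mathsf f_1$, of length $\min(|a_1-\tilde a_1|,\lambda/2)$. On that interval the other three entries exceed $\lambda$ in modulus, because $M\to\infty$. In the last layer, adding $v_j\mathsf o$ and requiring $|v_j|\le\lambda_0/2$ only changes the constant in (9).

For a small constant $\kappa$, let $\Omega_1$ be the event that, for all $1\le\ell\le L$,

$$\|\nu_\ell\|^2+\|\tilde\nu_\ell\|^2\le Cm_\ell,\qquad \|\nu_\ell-\tilde\nu_\ell\|\le\kappa\sqrt{m_\ell}\,\varphi_\ell .$$

By Chebyshev's inequality, Markov's inequality and (7), $\mathbb P(\Omega_1^c)\le Ce^{-S/4}/\kappa+o(1)$.

On $\Omega_1$, all but $c_{\mathrm K}^2m_\ell/4$ cells satisfy $\|a_{\ell,j}\|,\|\tilde a_{\ell,j}\|\le C$. By Kashin's inequality and Cauchy–Schwarz, the sum of $|(U_\ell x)_j|$ over these cells is at least $\frac12c_{\mathrm K}\sqrt{m_\ell}\|x\|$, for every $x$.

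Condition on all the $\nu,\tilde\nu$ and on $\zeta_0,\dots,\zeta_{\ell-1}$. Then $F_\ell$ is a sum of independent indicators. On $\Omega_1$, (9) shows that its mean is at least

$$c_1\delta_\ell\sqrt{m_\ell}\,\|R_{\ell-1}-\tilde R_{\ell-1}\|-C\kappa m_\ell\varphi_\ell,$$

with $c_1>0$ depending only on $\lambda$.

Put $q=\min(\lambda_0,\lambda_0^2c_1/4)$ and choose $\kappa$ with $C\kappa\le c_1q/2$. Suppose that

$$\|R_{\ell-1}-\tilde R_{\ell-1}\|^2\ge q^2m_{\ell-1}\varphi_{\ell-1}.\tag{10}$$

By (8), Lemma 3 and Chebyshev's inequality, $F_\ell\ge\frac14c_1q\,m_\ell\varphi_\ell$ except with conditional probability $O(P^{-1/5})$. Since $\|R_\ell-\tilde R_\ell\|^2\ge\lambda_0^2F_\ell$, this implies (10) at the next layer.

The induction starts on the event $|R_0|\ge\lambda_0$, which has probability at least $c$ under $x_0$. For $S\ge C$, its intersection with $\Omega_1$ has probability at least $c/2$. As $LP^{-1/5}\to0$, the lower bound follows. ∎

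#### 5) The latches

Put $V_j=\langle w,e_j\rangle+\mu v_j$ and $\Gamma=1-\rho-\mu^2$. Since $w$ has covariance $\mathrm{Id}-A$, the variable $V_j$ is $\mathcal N(0,\Gamma)$ and independent of $(v_j,R_{L,j},\tilde R_{L,j})$.

Fix $j$ and write $X^t=\langle e_j,x^{(t)}\rangle$, with $X^0=X^{-1}=0$. For $t\ge1$, (1) gives

$$\langle\mathsf o_{L,j},x^{(t)}\rangle=v_j+\mu X^{t-1}-\langle\mathsf o_{L,j},r^{(t)}\rangle,$$

and therefore

$$X^t=\mathrm{HT}\big(V_j+\rho X^{t-1}+\mu^2X^{t-2}-\mu\pi^t,\lambda\big),\tag{11}$$

where $\pi^1=v_j$ and $\pi^t=\langle\mathsf o_{L,j},r^{(t-1)}\rangle$ for $t\ge2$.

Call $j$ *regular* if $\mu|v_j|\le\rho\lambda/2$ and cell $(L,j)$ never has an unscheduled kill. For such $j$, we have $\mu|\pi^t|\le\rho\lambda/2$ at all times.

A regular latch that becomes nonzero stays nonzero. If, say, it first becomes positive, then $V_j\ge\lambda-\rho\lambda/2$. By induction, every later argument in (11) is at least $V_j+\rho\lambda-\rho\lambda/2\ge\lambda$.

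By Lemma 4, on $\Omega$ a regular latch becomes nonzero exactly when $I_j=1$, where

$$I_j=\mathbf 1\{\mu|v_j|\le\rho\lambda/2\}\;\mathbf 1\Big\{\max_{\pi\in\{0,\,v_j,\,R_{L,j},\,\tilde R_{L,j}\}}|V_j-\mu\pi|\ge\lambda\Big\}.$$

After time $t_L+2$ we have $\pi^t=0$, and (11) converges geometrically to $I_jV_j/\Gamma$.

Let $\Pi$ be the orthogonal projection onto the complement of the latch subspaces. We claim that, for either signal $x$ and all $T\ge T_0$,

$$x^{(T)}-x=\Pi\xi+\sum_j\Big(v_j\mathsf o_{L,j}+I_j\frac{V_j}\Gamma(e_j+\mu\mathsf o_{L,j})\Big)+\mathrm{err},\tag{12}$$

with $\mathbb E\|\mathrm{err}\|^2\le(Ce^{-c\rho^2/\mu^2}+o(1))P$. There are three contributions to check.

- On the range of $\Pi$, use (2). The term $A^Tz$ is negligible by (b). Scheduled kills have been damped by a factor $(2\rho)^n$, and on $\Omega$ the unscheduled ones are controlled by Lemma 4.
- On a regular latch block, on $\Omega$, the error is $o(1)(1+|V_j|)$ by the convergence just shown.
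- On any latch block, (2) bounds the norm of the iterate by $C$ times one plus the norm of $\xi$ on that block. The expected number of irregular latches is at most $(Ce^{-c\rho^2/\mu^2}+o(1))P$. Cauchy–Schwarz therefore handles these latches. It also handles $\Omega^c$, since $\|x^{(T)}-x\|\le C(\|\xi\|+\sqrt P)$ always.

In particular, (12) shows that both risks are at most $CP$.

The DOF is $\mathbb E\langle w,x^{(T)}-x\rangle$ and the risk is $\mathbb E\|x^{(T)}-x\|^2$. Define $\tilde I_j\le I_j$ by deleting $R_{L,j}$ from the maximum. Replacing $I_j$ by $\tilde I_j$ in the main term of (12) gives a baseline that is the same for both signals.

If $I_j>\tilde I_j$, then $\lambda/2\le|V_j|<\lambda$. Relative to the baseline, this index adds

$$\frac{V_j^2}\Gamma\qquad\text{and}\qquad\frac{(1+\mu^2)V_j^2}{\Gamma^2}+\frac{2\mu v_jV_j}\Gamma$$

to the inner product and to the squared norm, respectively. Both increments lie in $[c,C]$, because $2\mu|v_j|\le\rho\lambda\le|V_j|/4$.

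It remains to count these indices, which we do by integrating over $V_j$. If $j$ is counted in $F_L$, then $I_j>\tilde I_j$ whenever

$$\lambda-\mu\lambda_0\le-\operatorname{sign}(R_{L,j})\,V_j<\lambda-\mu\lambda_0/2 ,$$

an event of conditional probability at least $c\mu$. Conversely, $I_j>\tilde I_j$ requires $|V_j-\mu\tilde R_{L,j}|<\lambda\le|V_j-\mu R_{L,j}|$. This has conditional probability at most $C\mu|R_{L,j}-\tilde R_{L,j}|$.

By Lemma 5 and (12), each of the two differences in Theorem 2 is at least

$$\mu m_L\Big(c\varphi_L-Ce^{-S/4}\varphi_L-\frac CK\Big)-\Big(Ce^{-c\rho^2/\mu^2}+o(1)\Big)P .$$

Recall that $m_L\ge P/21$ and $\varphi_L\ge\varphi_*$. Choose $S$ so that $Ce^{-S/4}\le c/4$, and then $K$ so that $C/K\le c\varphi_*/4$. Finally, choose $\mu$ so small that $Ce^{-c\rho^2/\mu^2}\le c\mu\varphi_*/100$. Both differences are then at least a fixed positive multiple of $P$, for every $T\ge T_0$. ∎

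### C. Proof of Corollary 1

The first statement follows from Theorem 1, since $(\log P)^be^{-(\log P)^{\varepsilon/2}}\to0$.

For the second, we use Le Cam's two-point argument with the operator and signals of Theorem 2. Since $\|\Phi(x_0-x_0')\|$ is bounded, the two laws of $Y$ are at total variation distance at most $1-c'$, for some $c'>0$ independent of $P$. Their targets differ by at least $c''P$, for some $c''>0$. Any estimator therefore errs by at least $c''P/2$, with probability at least $c'/2$, under one of the two signals. ∎
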